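\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Optimal Nearly Root-$n$ Inference With Nonignorable Nonresponse Data, Without an Instrument or a Parametric Response Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under nonignorable nonresponse, a population mean is usually recovered from a parametric model or from a covariate that is excluded from the response mechanism. In this paper, we show that for almost every analytic population neither is needed. With $d\ge2$ continuous covariates, we assume that the response probability is composed, in an unknown way, of sums and unknown analytic functions of at most $m<d$ variables. Generalized additive models with an unknown link have $m=1$. For almost every analytic full-data distribution, all such mechanisms are identified simultaneously, whereas identification always fails when $m=d$. Given a bound on the complexity of the mechanism, we construct a confidence interval with finite-sample coverage under every full-data distribution, identified or not. For almost every analytic one, its length is at most $n^{-1/2}\exp\{(\log n)^{1/(d-m+1)+o(1)}\}$. For a continuous outcome we prove a matching lower bound, which holds even if $d-m+1$ of the covariates are known to be valid instruments. A single estimator attains the rate without knowledge of $m$ or of the form of the mechanism. For finitely smooth models, we find the sharp entropy threshold for identification.
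\end{abstract}

\section{Introduction}

Let $y$ be a study variable, $x$ a vector of $d$ covariates that are always observed, and $r$ the indicator that $y$ is observed. If the response probability $\pi(x,y)=P(r=1\mid x,y)$ depends on $y$, the data are not missing at random \cite{rubin76}, and they do not determine $\theta=E(Y)$ unless something more is assumed. The question is how little can be assumed if $\theta$ is still to be estimated accurately.

Early work specified both the outcome distribution and the response mechanism parametrically \cite{greenlees82}. See \cite{miao16} for the identification of such models, and \cite{baker88} for categorical data, where parameters can be counted against cells. A second line of work assumes a nonresponse instrumental variable (NIV), or shadow variable, which is a covariate related to $y$ but excluded from $\pi$. With an NIV, the response model may be parametric \cite{wang14}, semiparametric \cite{shao16} or nonparametric \cite{dhau10}. In the last case, Li, Miao and Tchetgen Tchetgen \cite{li23} obtained root-$n$ inference when a representer equation has a solution, and Graham and Rotnitzky \cite{graham26} studied when such inference is locally uniform. However, a credible exclusion restriction is often unavailable.

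Morikawa and Kim \cite{mk21} showed that an NIV is unnecessary when $\pi$ is parametric. In their logistic model, identification comes from the nonlinear dependence of the respondents' outcome distribution on $x$. They proposed a test of this nonlinearity, and estimators that are efficient when that distribution is unspecified. Related results keep the logistic model and also restrict the outcome distribution \cite{beppu22,liqinliu23}. This leaves open whether accurate estimation without an NIV is an artifact of the parametric form. Morikawa and Kim note that their method depends on a correct response model, and they ask for an estimator that is consistent when any one of several response models is correct. Such estimators are known under ignorable nonresponse \cite{han14}, and under nonignorable nonresponse with a correct outcome model \cite{liyanghan20}.

In this paper, we drop both the NIV and the parametric form. We say that $\pi$ has \emph{order} $m$ if it is built from sums and unknown analytic functions of at most $m$ variables. Every covariate may affect the response, and the link, the components and the way they are composed are all unknown. For bounded variables and almost every analytic full-data distribution, in the sense of \S\ref{sec2}, we prove the following.
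\begin{enumerate}
\item The mechanisms of order $m$ are globally identified if and only if $m<d$ (\S\ref{sec3}).
\item Put $q=d-m+1$. For a continuous outcome, the optimal length of a confidence interval for $\theta$ that is valid under all full-data distributions is
\begin{equation}\label{rate}
n^{-1/2}\exp\{(\log n)^{1/q+o(1)}\}=n^{-1/2+o(1)}.
\end{equation}
The optimal length is given by the same expression when $q$ of the covariates are known to be NIVs (\S\ref{sec4}). On this scale, a mechanism of order $m$ is worth exactly $d-m+1$ instruments. In particular, an additive model with an unknown link is as informative as excluding every covariate from the response mechanism.
\item One estimator attains \eqref{rate} for all these models at once. It can be modified to agree with the efficient estimator of \cite{mk21} when their logistic model is correct (\S\ref{sec5}).
\end{enumerate}
The coverage of our interval does not depend on the qualifier ``almost every''. Only its length does, so no preliminary test of identification is required.

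Several of the ideas we use are old. That most smooth functions are not compositions of functions of fewer variables goes back to Hilbert's thirteenth problem and to Vitushkin; see \cite{vitushkin04}. Andrews \cite{andrews17} and Chen et al.\ \cite{chen14} showed that conditional expectation operators are generically injective, and the latter deduced local identification of nonlinear models. Those genericity results do not control the strength of identification. Random perturbation combined with a covering argument is the method of Hunt and Kaloshin \cite{hunt99}; see also \cite{alberti26} on finite-dimensional analytic inverse problems. In our problem the unknown function is integrated over $y$, which destroys its compositional form and makes the inversion severely ill-posed. The new steps are a count of Taylor coefficients along a segment, which produces the exponent $1/q$, and a construction of least favorable mechanisms, which shows that the count is sharp. The proofs are collected in Appendix \ref{appB}.

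\section{Basic setup}\label{sec2}

Let $I=[-1,1]$ and $d\ge2$. The full data $Z=(X,Y)$ take values in $I^{d+1}$ and have distribution $P$. We observe $n$ independent copies of $(X,R,RY)$, where $P(R=1\mid Z)=\pi(Z)$. The supremum norm over a real cube is denoted by $\|\cdot\|$.

We first define the response models. For integers $m\ge1$ and $A\ge3$, consider a list of functions on $I^{d+1}$ that starts with $x_1,\dots,x_d,y$ and has at most $A$ further terms. Each further term is either
\begin{enumerate}
\item[(a)] the sum of two earlier terms, or
\item[(b)] $F(v_1,\dots,v_m)$, where $v_1,\dots,v_m$ are earlier terms, and $F$ is real at real points, and holomorphic and bounded by $A$ on the complex $1/A$-neighborhood of the range of $(v_1,\dots,v_m)$.
\end{enumerate}
The function $F$ may ignore some of its arguments. Let $\cS_m(A)$ be the set of last terms of such lists, and put
\[
\cR_m(A)=\{\pi\in\cS_m(A):1/A\le\pi\le1-1/A\},\qquad \cR_m=\bigcup_A\cR_m(A).
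\]
These classes increase with $m$ and $A$. Products and ratios can be written with sums and univariate functions. Thus $\cR_1$ contains logistic and probit models with any polynomial index, neural networks with analytic activations, and
\[
\pi(x,y)=\Psi\{a_1(x_1)+\dots+a_d(x_d)+b(y)\}
\]
with $\Psi,a_1,\dots,a_d,b$ analytic and unknown. Unknown pairwise interactions, including those between $y$ and the covariates, give order 2. The model of \cite{shao16}, with an analytic component, has order at most $d-1$ whichever covariate is the NIV. As a benchmark, let $\cN_m(A)$ consist of those $\pi\in\cR_m(A)$ that depend only on $(x_1,\dots,x_{m-1},y)$. In this submodel, the last $q=d-m+1$ covariates are known NIVs.

We next define ``almost every''. Let $\lambda$ be a probability measure on $I^d$ whose Lebesgue density is bounded away from zero. Let $\nu$ be any nondegenerate probability measure on $I$, so that $Y$ may be discrete or continuous. Write $T_k$ for the Chebyshev polynomials and $T_\alpha(x)=\prod_jT_{\alpha_j}(x_j)$. For $\rho>1$ and a bounded array $c=(c_{\alpha k})$, put
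\begin{equation}\label{fc}
f_c(x,y)=\sum_{\alpha,k}c_{\alpha k}\,\rho^{-|\alpha|-k}\,T_\alpha(x)T_k(y).
\end{equation}
Every real-analytic function on $I^{d+1}$ has this form for some $\rho>1$. Call $c$ admissible if $f_c>0$ on $I^{d+1}$, and then let $P_c$ be the distribution proportional to $f_c\,d\lambda\,d\nu$.

Fix $\rho$, $\lambda$ and $\nu$; our procedures use none of them. A statement holds \emph{for almost every $P_c$} if the following is true for every bounded array $c^0$ and every $\sigma>0$. When the $c_{\alpha k}$ are drawn independently and uniformly from $[c^0_{\alpha k}-\sigma,c^0_{\alpha k}+\sigma]$, with probability one either $c$ is inadmissible or the statement holds at $P_c$. This is a form of prevalence \cite{hunt92}: an arbitrarily small random perturbation of any given distribution has the property.

Finally, define
\[
\cK_ch(x)=\int h(x,y)f_c(x,y)\,\nu(dy).
\]
If the data come from $(P_c,\pi)$ and $\pi'$ is a candidate mechanism, then with $h=\pi/\pi'-1$,
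\begin{equation}\label{basic}
E\Big\{\frac{R}{\pi'(Z)}-1\,\Big|\,X\Big\}=\frac{\cK_ch(X)}{\cK_c1(X)},\qquad
E\Big\{\frac{RY}{\pi'(Z)}\Big\}-\theta=E\{Yh(Z)\}.
\end{equation}
The first quantity is the observable misfit of $\pi'$, on which the identification condition of \cite{mk21} is based. The second is the bias caused by weighting with $\pi'$.

\section{Identification}\label{sec3}

We say that a class $\cR$ is \emph{identified at $P$} if the following holds for all $\pi,\pi'\in\cR$ and every distribution $P'$. Whenever $(P,\pi)$ and $(P',\pi')$ give the same distribution of the observed data, $P'=P$ and $\pi'=\pi$ almost surely.

\subsection{Identification condition with analytic models}

\begin{thm}\label{thm.id}
\textup{(i)} For almost every $P_c$, the class $\cR_{d-1}$ is identified at $P_c$.

\textup{(ii)} For every $P_c$ and every $\pi\in\cR_d$, there is a continuum of pairs $(P',\pi')$ with $\pi'\in\cR_d$ that give the same observed-data distribution as $(P_c,\pi)$ and have distinct means.
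\end{thm}

The exceptional set in (i) does not depend on $\pi$, so the response mechanism may be related to the population in any way. Part (ii) is the familiar exponential tilting construction \cite{robins00}, and shows that the condition $m<d$ cannot be weakened.

Part (i) follows from a quantitative statement, which is also the basis of our inference. Define the seminorm
\[
\|h\|_*=\max_{k\ge0}\ \rho^{-k}\Big\|\int h(\cdot,y)T_k(y)\,\nu(dy)\Big\|.
\]

\begin{prop}\label{prop.stab}
Let $m<d$ and $q=d-m+1$. There is a constant $C=C(d,A,\rho)$ such that, for almost every $P_c$ and all sufficiently large integers $L$,
\begin{equation}\label{stab}
\|h\|_*\le e^{-L}+\exp(CL^{1/q}\log L)\,\|\cK_ch\|\qquad\text{for all }h\in\cS_m(A).
\end{equation}
\end{prop}

The exponent has a simple explanation. At precision $e^{-L}$, an analytic function of $y$ has about $L$ relevant coefficients. Expanding the equation $\cK_ch=0$ to degree $N$ in $x$ gives about $N^d$ equations. A function of order $m$ contributes only about $LN^{m-1}$ unknowns to them, however it is composed. The equations outnumber the unknowns once $N^q$ is a large multiple of $L$, and recovering Taylor coefficients of degree $N$ costs a factor $\exp\{O(N\log L)\}$.

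\begin{rem}\label{rem.exc}
The exceptional set contains many simple distributions. If $f_c$ is a polynomial and $\pi=(2+y)/4$, then $P(R=1\mid x)$ is a rational function. It is therefore an ignorable mechanism of order 1 that fits the observed data. Identification requires the outcome distribution to be more complex than the response mechanism, which extends the nonlinearity requirement of \cite{mk21}. For this reason, we do not assume identification when we construct confidence intervals.
\end{rem}

\subsection{Identification condition with finite smoothness}

Identification does not require analyticity. In this subsection only, fix $s_0>d/2$ and replace the weight $\rho^{-|\alpha|-k}$ in \eqref{fc} by $\{(1+|\alpha|)(1+k)\}^{-s_0-d/2}$, so that $s_0$ is the Sobolev smoothness index of a typical $f_c$ in $x$. Let $\mu$ be the product arcsine distribution on $I^d$, and let $H(\epsilon,\cR)$ be the logarithm of the $\epsilon$-covering number of $\cR$ in $L^2(\mu\times\nu)$.

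\begin{thm}\label{thm.smooth}
\textup{(i)} Let $\cR$ be any class of response probabilities, uniformly bounded away from zero, with $H(\epsilon,\cR)=o(\epsilon^{-d/s_0})$. Then $\cR$ is identified at almost every $P_c$. The same holds for a countable union of such classes.

\textup{(ii)} The conclusion is false, even for the mean, if $o(\epsilon^{-d/s_0})$ is replaced by $O(\epsilon^{-d/s_0})$.
\end{thm}

Compositions of a bounded number of sums and $m$-variate functions from a ball of $C^s$, $s\ge1$, have entropy $O(\epsilon^{-m/s})$ \cite{kt59}. They are thus identified when $m/s<d/s_0$, which allows the response mechanism to be rougher than the outcome distribution. Some smoothness is necessary, since every continuous function is a composition of sums and continuous univariate functions \cite{kolmogorov57}.

\section{Optimal Length of Confidence Intervals}\label{sec4}

We return to the analytic model. Fix $\delta\in(0,1/2)$. An interval is \emph{honest over $\cR$} if it covers $E_P(Y)$ with probability at least $1-\delta$ for every distribution $P$ on $I^{d+1}$ and every $\pi\in\cR$.

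We use the calibration equations of Chang and Kott \cite{chang08} with a growing number of calibration functions, and invert them as in \cite{stock00}. Let $J=\lceil\log^2n\rceil$ and
\[
\Gamma_n(\pi')=\max_{\alpha\in\{0,\dots,J\}^d}\Big|\frac1n\sum_{i=1}^n\Big\{\frac{r_i}{\pi'(z_i)}-1\Big\}T_\alpha(x_i)\Big|,\qquad
\theta_n(\pi')=\frac1n\sum_{i=1}^n\frac{r_iy_i}{\pi'(z_i)}.
\]
Let $C_n(\cR,t)$ be the smallest closed interval, possibly empty, that contains every $\vartheta\in I$ for which some $\pi'\in\cR$ satisfies $\Gamma_n(\pi')<t$ and $|\theta_n(\pi')-\vartheta|<t$.

\begin{thm}\label{thm.ci}
Let $m<d$, $q=d-m+1$, $\cR\subset\cR_m(A)$ and $t_n=A[2n^{-1}\log\{4(J+1)^d/\delta\}]^{1/2}$.

\textup{(i)} For every $n$, the interval $C_n(\cR,t_n)$ is honest over $\cR$.

\textup{(ii)} There is $C=C(d,A,\rho)$ such that the following holds for almost every $P_c$ and all large $n$. For every $\pi\in\cR$, with probability at least $1-n^{-2}$, all points of $C_n(\cR,t_n)$ are within
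\begin{equation}\label{un}
u_n=n^{-1/2}\exp\{C(\log n)^{1/q}\log\log n\}
\end{equation}
of $\theta$.
\end{thm}

The next theorem shows that the exponent $1/q$ cannot be improved, even with $q$ known instruments.

\begin{thm}\label{thm.lower}
Let $\lambda$ and $\nu$ be uniform, $m<d$ and $q=d-m+1$. For almost every $P_c$ there is $\kappa>0$ with the following property. Let $\pi(x_1,\dots,x_{m-1},y)$ be analytic with values in $(0,1)$, and let $A\ge A_0(\pi,\rho)$. Under $(P_c,\pi)$, every interval that is honest over $\cN_m(A)$ has length at least
\[
n^{-1/2}\exp\{\kappa(\log n/\log\log n)^{1/q}\}
\]
with probability at least $1-2\delta-o(1)$. The $o(1)$ term does not depend on the interval.
\end{thm}

Let $\ell_n(P,\cR)$ be the infimum, over intervals that are honest over $\cR$, of the largest expected length under $(P,\pi)$ for $\pi\in\cR$. The interval may be tailored to $P$.

\begin{cor}\label{cor.opt}
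Let $\lambda$ and $\nu$ be uniform, $m<d$ and $A\ge A_0(\rho)$. For almost every $P_c$, both $\ell_n\{P_c,\cR_m(A)\}$ and $\ell_n\{P_c,\cN_m(A)\}$ are of the form
\[
n^{-1/2}\exp\{(\log n)^{1/(d-m+1)+o(1)}\}.
\]
\end{cor}

\begin{rem}
Root-$n$ inference with NIVs in \cite{li23} assumes a square-integrable $g$ with $E\{g(X)\mid X_1,\dots,X_{m-1},Y\}=Y$. This would give $|E(Yh)|\le C\|\cK_ch\|$ for all bounded $h(x_1,\dots,x_{m-1},y)$, which contradicts \eqref{hstar} below. Thus, in the setting of Theorem \ref{thm.lower}, the representer condition fails for almost every $P_c$. Theorem \ref{thm.ci} shows that its failure costs less than any power of $n$.
\end{rem}

\section{Adaptive Estimators}\label{sec5}

The interval of \S\ref{sec4} needs $m$ and $A$. A point estimator needs neither. List the classes $\cR_m(A)$, $1\le m<d$, $A\ge3$, in any fixed order as $\cR^{(1)},\cR^{(2)},\dots$, and put $\tau_n=n^{-1/2}\log^2n$. We use a variant of the intersection of confidence intervals \cite{gn97}.
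\begin{enumerate}
\item Set $H_0=I$.
\item For $j=1,\dots,n$, set $H_j=H_{j-1}\cap C_n(\cR^{(j)},\tau_n)$ if this set is nonempty, and $H_j=H_{j-1}$ otherwise.
\item Let $\hat\theta_n$ be the midpoint of $H_n$.
\end{enumerate}

\begin{thm}\label{thm.adapt}
For almost every $P_c$, the following holds simultaneously for all $m<d$, all $A$ and all $\pi\in\cR_m(A)$. With probability one, $|\hat\theta_n-\theta|\le u_n$ for all large $n$, where $u_n$ is given by \eqref{un} with $q=d-m+1$.
\end{thm}

Hence $\hat\theta_n$ is multiply robust over infinitely many infinite-dimensional response models. It needs no fitted outcome model, and it attains the rate of the lowest correct order. For almost every $P_c$, this answers the question raised in \cite{mk21}. The protection can also be added to an existing estimator $\tilde\theta_n$. Define $\check\theta_n=\tilde\theta_n$ if
\[
|\tilde\theta_n-\hat\theta_n|\le n^{-1/2}\exp\{(\log n)^{1/d}(\log\log n)^2\},
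\]
and $\check\theta_n=\hat\theta_n$ otherwise.

\begin{cor}\label{cor.eff}
For almost every $P_c$, all $m<d$ and all $\pi\in\cR_m$, the error of $\check\theta_n$ is almost surely bounded by \eqref{rate}. If $\pi\in\cR_1$ and $\tilde\theta_n-\theta=O_p(n^{-1/2})$, then $\check\theta_n=\tilde\theta_n$ with probability tending to one.
\end{cor}

Take $\tilde\theta_n$ to be an efficient estimator of \cite{mk21} under a logistic model. Then $\check\theta_n$ has the same limiting distribution when that model and its regularity conditions hold, and it converges at the rate $n^{-1/2+o(1)}$ under every other mechanism in $\cR_{d-1}$. These statements are pointwise. Uniformly valid inference should use the interval of \S\ref{sec4}.

\section{Discussion}

For almost every analytic population, a restriction on how many variables interact in the response mechanism can replace both a parametric model and an exclusion restriction. The loss relative to $n^{-1/2}$ is subpolynomial, and Corollary \ref{cor.opt} gives its exponent.

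The results have limits. The rates require bounded variables and analyticity; under finite smoothness we have proved identification only. The sample size at which \eqref{un} takes effect depends on $P_c$ and may be very large near the distributions in Remark \ref{rem.exc}, although coverage is unaffected. The intervals require nonconvex optimization over the response class, and we have not given an efficient algorithm. Optimal rates under finite smoothness, and computation for additive models, are natural next problems.

\appendix

\section{Auxiliary lemmas}

Let $\cA(a,B)$, $0<a\le1$, be the set of real functions on a cube $I^p$ that extend holomorphically, with modulus at most $B$, to its complex $a$-neighborhood in the maximum norm. Constants $C$ and $\kappa>0$ may change from line to line. We use three elementary facts.

First, $\cS_m(A)\subset\cA(a,B)$ with $a$ and $B$ depending only on $A$ and $d$. This follows by induction along the list: Cauchy's estimate shows that, on a small enough complex neighborhood of the cube, the arguments of each $F$ stay within $1/A$ of their real range. Second, if $\pi,\pi'\in\cR_m(A)$, then $1/\pi'$ and $\pi/\pi'-1=\exp(\log\pi-\log\pi')-1$ belong to $\cS_m(A')$, where $A'$ depends only on $A$. Third, the functions $f_c$ and
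\[
w_k(x)=\sum_\alpha c_{\alpha k}\rho^{-|\alpha|}T_\alpha(x)
\]
belong to $\cA(a,C\sup|c_{\alpha k}|)$ with $a$ depending only on $\rho$, because $|T_j|\le\rho^{j/2}$ on the Bernstein ellipse with parameter $\rho^{1/2}$.

\begin{lem}\label{lem.an}
Let $g\in\cA(a,B)$ on $I^p$ and $L\ge1$. There is $C=C(a,p)$ such that:
\begin{enumerate}
\item[\textup{(i)}] the Chebyshev coefficients of $g$ satisfy $|\hat g_\alpha|\le2^p\min(\|g\|,Be^{-|\alpha|/C})$;
\item[\textup{(ii)}] if $t\ge\max(\|g\|,Be^{-L})$, then $\|\partial^\alpha g\|/\alpha!\le(CL^2)^{|\alpha|}t$ for all $\alpha$;
\item[\textup{(iii)}] if $\|g\|\ge Be^{-L}$, then $|g|\ge\|g\|/2$ on a subcube of side $1/(CL^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from the integral formula for $\hat g_\alpha$, on the cube and on a product of Bernstein ellipses. By (i), truncating the series at degree $CL$ gives a polynomial $g_L$ with $|g-g_L|\le Be^{-L}$ on a smaller complex neighborhood that does not depend on $L$. In particular $\|g_L\|\le2t$. Markov's inequality for $g_L$ and Cauchy's estimate for $g-g_L$ give (ii). Part (iii) follows from (ii) with $|\alpha|=1$ and $t=\|g\|$.
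\end{proof}

Covering bounds like the next one are classical \cite{yomdin04}. We give a short proof, because we need a bound that does not depend on the ambient dimensions.

\begin{lem}\label{lem.pack}
Let $\Phi$ be a polynomial map between Euclidean spaces, of degree at most $Q\ge1$, whose Jacobian has rank at most $D\ge1$ everywhere. Let $\Theta\ge1$. An $\eta$-separated subset of the image of $\Phi$ that lies in a ball of radius $\Theta\eta$ has at most $(60DQ\Theta^2)^{2D}$ points.
\end{lem}

\begin{proof}
Take a point at which the rank is maximal, and an affine subspace $E$ through it that is complementary to the kernel of the Jacobian. Then $\dim E\le D$, and the constant rank theorem gives an open set $U$ with $\Phi(U)\subset\Phi(E)$. Hence, for a polynomial $p$, if $p\circ\Phi$ vanishes on $E$, it vanishes on $U$ and so everywhere. The functions $p\circ\Phi$ with $\deg p\le2t$ therefore span a space of dimension at most $(2tQ+1)^D$.

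Let $z_1,\dots,z_S$ be the separated points, with $S\ge2$. Put $t=\lceil4\Theta^2\log(2S)\rceil\le10\Theta^2\log S$ and
\[
p_i(z)=\{1-|z-z_i|^2/(2\Theta\eta)^2\}^t.
\]
Then $p_i(z_i)=1$, and $0\le p_i(z_j)\le1/(2S)$ for $j\ne i$. The matrix $\{p_i(z_j)\}$ is strictly diagonally dominant, so the $p_i\circ\Phi$ are linearly independent. Thus
\[
S^{1/D}\le3tQ\le30Q\Theta^2\log S\le60DQ\Theta^2S^{1/(2D)},
\]
which gives the claim.
\end{proof}

The \emph{diagram} of a list in \S\ref{sec2} records the type and the arguments of each term. There are finitely many diagrams for given $m,A,d$. For integers $1\le N\le K$, let $\mathcal J$ be the algebra of real polynomials in $(s_1,\dots,s_d,t)$ modulo all monomials of degree greater than $N$ in $s$ or greater than $K$ in $t$. The \emph{jet} of $h$ at $(x_0,y_0)$ is the image in $\mathcal J$ of the Taylor series of $h(x_0+s,y_0+t)$.

\begin{lem}\label{lem.jet}
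Fix a point and a diagram. The jets at this point of the functions in $\cS_m(A)$ with this diagram lie in the image of a polynomial map of degree at most $(2K+1)^A$, whose Jacobian has rank at most $A(2K+1)(N+1)^{m-1}$ everywhere.
\end{lem}

\begin{proof}
Let $u_1,\dots,u_m\in\mathcal J$ have zero constant terms. Any product of more than $N+K$ of them vanishes. We claim that the algebra they generate satisfies
\begin{equation}\label{dim}
\dim\mathbb R[u_1,\dots,u_m]\le(N+K+1)(N+1)^{m-1}.
\end{equation}
The dimension is the rank of the finite family $\{u^\beta:|\beta|\le N+K\}$, so it does not decrease under a sufficiently small perturbation of $u$. We may therefore assume that the coefficient of $t$ in $u_1$ is nonzero. Then the powers of $u_1$ span $\mathcal J/(s)=\mathbb R[t]/(t^{K+1})$. Hence $u_i=p_i(u_1)+e_i$ for $i\ge2$, with $p_i$ a polynomial and $e_i$ in the ideal $(s)$. Any product of more than $N$ of the $e_i$ vanishes. The algebra is thus spanned by the elements $u_1^le_2^{\beta_2}\cdots e_m^{\beta_m}$ with $l\le N+K$ and $\beta_i\le N$, which proves \eqref{dim}.

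The jet of a term $F(v_1,\dots,v_m)$ is $\sum_{|\beta|\le N+K}a_\beta u^\beta$. Here $u_i$ is the jet of $v_i$ without its constant term, and the $a_\beta$ are Taylor coefficients of $F$. Regard the $a_\beta$ of all terms as free parameters. By induction, the jet of the $j$th added term is a polynomial in them of degree at most $(2K+1)^j$. Now consider the map from the parameters to the jets of all terms up to the $j$th. The last jet depends on the earlier parameters only through the earlier jets, and its derivative in its own parameters has range $\mathbb R[u_1,\dots,u_m]$. So each term increases the rank by at most the right side of \eqref{dim}.
\end{proof}

\section{Proofs of the technical results}\label{appB}

\begin{proof}[Proof of Proposition \ref{prop.stab}]
Fix $c^0$ and $\sigma$, and draw $c$ as in \S\ref{sec2}. Put
\[
K=\lceil L\max(4,3/\log\rho)\rceil,\qquad N=\lceil C_1L^{1/q}\rceil,\qquad M=\binom{N+d}{d},
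\]
where $C_1=C_1(d,A,\rho)$ is chosen at the end. All inequalities below hold for $L$ beyond a nonrandom threshold. Since $q\ge2$, we have $N\log L=o(L)$. Also, $C^N$ and any fixed power of $L$ are $L^{o(N)}$. Let $\mathcal B_L$ be the event that some $h\in\cS_m(A)$ satisfies
\begin{equation}\label{bad}
\|h\|_*>e^{-L},\qquad\|\cK_ch\|<L^{-4N}\|h\|_*.
\end{equation}
By the Borel--Cantelli lemma, it suffices to cover the $\mathcal B_L$ by events with summable probabilities.

\emph{Step 1: reduction to Taylor coefficients.} Let $h$ satisfy \eqref{bad}, and put
\[
\bar h=h/\|h\|_*\in\cA(a,Be^L),\qquad g_k(x)=\rho^{-k}\int\bar h(x,y)T_k(y)\,\nu(dy).
\]
Then $g_k\in\cA(a,Be^L\rho^{-k})$, $\max_k\|g_k\|=1$ and $\cK_c\bar h=\sum_kg_kw_k$. As $\rho^{-K}\le e^{-3L}$, the maximum is attained at some $k_0\le K$. By Lemma \ref{lem.an}(iii), with $2L$ in place of $L$, there is a point $x_0$ of the grid $(L^{-3}\mathbb Z)^d\cap I^d$ with $|g_{k_0}(x_0)|\ge1/2$.

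Let $j(g)\in\mathbb R^M$ be the Taylor polynomial of $g$ of degree $N$ at $x_0$, identified with its coefficients in the basis $(x-x_0)^\alpha$. Put $V=(j(g_0),\dots,j(g_K))$. Lemma \ref{lem.an}(ii), with $3L$ in place of $L$, gives the Euclidean bounds
\[
|V|\le L^{3N},\qquad|j(\cK_c\bar h)|\le L^{3N}L^{-4N}=L^{-N}.
\]
For $V'=(V_0',\dots,V_K')$, define $\Lambda_c(V')=\sum_{k\le K}V_k'\,j(w_k)$, where products of polynomials are truncated at degree $N$. Cauchy's estimate shows that the linear map $\Lambda_c$ has norm at most $L^{o(N)}$, and that $|j(\sum_{k>K}g_kw_k)|\le e^{-L}$. Therefore
\begin{equation}\label{small}
|\Lambda_c(V)|\le2L^{-N}.
\end{equation}

\emph{Step 2: a net that does not depend on $c$.} Partition $I$ into a fixed number of intervals of length at most $a/4$. On each interval, and for each $|\alpha|\le N$, replace $\partial_x^\alpha\bar h(x_0,y)/\alpha!$ by its Taylor polynomial of degree $K$ in $y$ about the midpoint. By Cauchy's estimate the error is at most $Be^L(2/a)^N4^{-K}\le e^{-3L}$. Integrate against $\rho^{-k}T_k\,d\nu$. It follows that $V$ is within $e^{-L}$ of a scalar multiple of a fixed linear function of the jets of $h$ at the points $(x_0,\text{midpoint})$.

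Apply Lemma \ref{lem.jet}, with separate parameters for each midpoint and one more for the scalar. Then $V$ is within $e^{-L}$ of the image of a polynomial map $\Phi$ that depends only on $L$, $x_0$ and the diagram of $h$. The degree of $\Phi$ is at most $L^C$, and its rank is at most
\[
D=C_2LN^{m-1},
\]
where $C_2=C_2(d,A,\rho)$ does not depend on $C_1$. Choose a maximal $L^{-N}$-separated subset of the part of the image within distance $2L^{3N}$ of the origin. By Lemma \ref{lem.pack}, this net has at most $L^{17ND}$ points. It contains a point $V'$ with $|V'-V|\le2L^{-N}$. By \eqref{small} and the choice of $x_0$,
\begin{equation}\label{net}
|\Lambda_c(V')|\le L^{-N/2},\quad\text{and some block of $V'$ has constant term of modulus at least }1/4.
\end{equation}

\emph{Step 3: the probability for one net point.} Fix $x_0$ and $V'$, and a block $V_k'$ whose constant term has modulus at least $1/4$. Condition on all coefficients other than $(c_{\alpha k})_{|\alpha|\le N}$. Then $\Lambda_c(V')\in\mathbb R^M$ is an affine function of these $M$ coefficients, and its linear part is the composition of two maps. The first sends them to $\sum_{|\alpha|\le N}c_{\alpha k}\rho^{-|\alpha|}T_\alpha$. It is triangular in the basis $(x-x_0)^\alpha$, with diagonal entries at least $\rho^{-N}$. The second is truncated multiplication by $V_k'$. It is triangular, with diagonal entries of modulus at least $1/4$. The determinant thus has modulus at least $(4\rho^N)^{-M}$, and the probability of \eqref{net} is at most
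\[
(4\rho^NL^{-N/2}/\sigma)^M\le L^{-NM/3}.
\]

\emph{Step 4: the union bound.} We have $M\ge N^d/d!\ge C_1^qLN^{m-1}/d!$. Choose $C_1$ so that $M\ge102D$. Summing over diagrams, grid points and net points, we cover $\mathcal B_L$ by an event of probability at most
\[
CL^{3d}L^{17ND-NM/3}\le CL^{3d-NM/6},
\]
which is summable in $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.id}]
(i) Take $c$ for which Proposition \ref{prop.stab} holds with $m=d-1$ and every $A$. Suppose that $(P_c,\pi)$ and $(P',\pi')$ give the same observed-data distribution. Then $E\{R/\pi'(Z)-1\mid X\}=0$. By \eqref{basic} and continuity, $h=\pi/\pi'-1$ satisfies $\cK_ch=0$. Letting $L\to\infty$ in \eqref{stab} gives $\|h\|_*=0$. Polynomials are dense in $L^2(\nu)$, so $h=0$ almost surely. Finally, $P'(S)=E\{R1_S(Z)/\pi'(Z)\}=P_c(S)$ for every Borel set $S$.

(ii) For $\gamma\in\mathbb R$, define
\[
\frac1{\pi_\gamma(x,y)}=1+e^{\gamma y}\,\frac{\cK_c(1-\pi)(x)}{\cK_c(\pi e^{\gamma y})(x)},\qquad dP_\gamma=\frac{\pi}{\pi_\gamma}\,dP_c.
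\]
The ratio is a positive analytic function of $x$, so $\pi_\gamma\in\cR_d$. The respondents' subdistribution is unchanged. So is that of the nonrespondents' covariates, because $\cK_c\{\pi(1/\pi_\gamma-1)\}=\cK_c(1-\pi)$. Given $x$, the nonrespondents' outcome distribution is the respondents' distribution tilted by $e^{\gamma y}$, and its mean is strictly increasing in $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.smooth}]
(i) The class $\mathcal H=\{\pi/\pi'-1:\pi,\pi'\in\cR\}$ is uniformly bounded and has entropy $o(\epsilon^{-d/s_0})$. The measures $\lambda$ and $\mu$ have the same null sets. If identification fails, some $h\in\mathcal H$ that is not almost everywhere zero satisfies $\cK_ch=0$ almost everywhere. For some integers $k$ and $l$, this $h$ lies in the set $\mathcal H_{kl}$ on which $g=\int hT_k\,d\nu$ satisfies $\int g^2d\mu\ge1/l$. It suffices to treat one pair $(k,l)$.

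Fix $h\in\mathcal H_{kl}$, and let $\alpha$ range over $\{0,\dots,N-1\}^d$. The Gram matrix of the functions $gT_\alpha$ in $L^2(\mu)$ has norm at most $C$. Since $N^{-d}\sum_\alpha T_\alpha^2\to2^{-d}$ in $L^1(\mu)$, its trace is at least $2^{-d-1}N^d/l$ for large $N$, uniformly in $h$. So at least $\kappa N^d$ of its eigenvalues exceed $\kappa$.

Write $c_{\alpha k}=c^0_{\alpha k}+\sigma\xi_\alpha$, and condition on the other coefficients. The affine map $\xi\mapsto\cK_ch\in L^2(\mu)$ has at least $\kappa N^d$ singular values above $\kappa N^{-s_0-d/2}$. Hence the event $\|\cK_ch\|_{L^2(\mu)}\le\eta N^{-s_0}$ confines the projection of $\xi$ on a subspace of dimension at least $\kappa N^d$ to a ball of radius $C\eta N^{d/2}$. The complementary projection has norm at most $N^{d/2}$. A ball of radius $N^{d/2}$ in any dimension up to $N^d$ has volume at most $C^{N^d}$. The event therefore has probability at most
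\[
C^{N^d}(C\eta)^{\kappa N^d}\le e^{-N^d}
\]
for a small constant $\eta$.

The operators $\cK_c:L^2(\mu\times\nu)\to L^2(\mu)$ have norm at most a constant $C_0$ over all draws. Cover $\mathcal H_{kl}$ by $\exp\{o(N^d)\}$ balls of radius $\eta N^{-s_0}/C_0$ with centers in $\mathcal H_{kl}$. If $\cK_ch=0$ for some $h\in\mathcal H_{kl}$, the above event occurs at one of the centers. This has probability at most $\exp\{o(N^d)-N^d\}$, which tends to zero. For a countable union, apply the result to the union of each pair of classes.

(ii) Choose $c^0$ and $\sigma$ so that $f_c$ is bounded away from zero over all draws. Let $\cR$ consist of $\pi_0=(2+y)/4$ and the functions $\bar\pi_c=\cK_c\pi_0/\cK_c1$ for all draws $c$. The numerators and denominators have Chebyshev coefficients of order $(1+|\alpha|)^{-s_0-d/2}$. Discard those with $|\alpha|>N$, and round the others to multiples of $N^{-s_0-d/2}$. The error in $L^2(\mu)$ is $O(N^{-s_0})$. The logarithm of the number of possible results is at most
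\[
C\sum_{|\alpha|\le N}\Big(1+\log\frac{N+1}{|\alpha|+1}\Big)=O(N^d).
\]
So $H(\epsilon,\cR)=O(\epsilon^{-d/s_0})$. For every draw, $(P_c,\pi_0)$ and $((\pi_0/\bar\pi_c)P_c,\bar\pi_c)$ give the same observed-data distribution. The second pair has the larger mean, because $\pi_0$ is strictly increasing in $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.ci}]
(i) At the true $\pi$, the $(J+1)^d$ averages in $\Gamma_n(\pi)$ have mean zero, and $\theta_n(\pi)$ has mean $\theta$. All summands lie in $[-A,A]$. By Hoeffding's inequality, each average deviates by $t_n$ or more with probability at most $\delta/\{2(J+1)^d\}$. A union bound gives the claim.

(ii) We first relate the bias to the seminorm. For $|h|\le B$, put $g_k=\rho^{-k}\int hT_k\,d\nu$, so that $\|g_k\|\le\min(\|h\|_*,B\rho^{-k})$. We have $\cK_ch=\sum_kg_kw_k$ and $yT_k=(T_{k+1}+T_{|k-1|})/2$. Hence, for all $L\ge1$,
\begin{equation}\label{bias}
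\|\cK_ch\|+|E(Yh)|\le C\sum_k\|g_k\|\le C(L\|h\|_*+e^{-L}).
\end{equation}

Let $\epsilon_n=n^{-1/2}\log n$. Let $\mathcal E_n$ be the event that, for all $\alpha\in\{0,\dots,J\}^d$ and all multi-indices $\beta$ of length $d+1$, the sample means of $T_\alpha(X)$, $RT_\alpha(X)T_\beta(Z)$ and $RYT_\beta(Z)$ are within $(1+|\beta|)\epsilon_n$ of their expectations. By Hoeffding's inequality, for large $n$ its complement has probability at most
\[
6(J+1)^d\sum_\beta\exp\{-(1+|\beta|)^2(\log n)^2/2\}\le n^{-2}.
\]
Let $\pi,\pi'\in\cR_m(A)$ and $h=\pi/\pi'-1$. Expand $1/\pi'$ in a Chebyshev series, and use Lemma \ref{lem.an}(i) and \eqref{basic}. On $\mathcal E_n$, uniformly in $\pi'$,
\begin{equation}\label{dev}
\Big|\Gamma_n(\pi')-\max_\alpha|E\{hT_\alpha(X)\}|\Big|\le C\epsilon_n,\qquad
|\theta_n(\pi')-\theta-E(Yh)|\le C\epsilon_n.
\end{equation}

Suppose that $\mathcal E_n$ holds and $\Gamma_n(\pi')<\tau_n=n^{-1/2}\log^2n$. Then $G=\cK_ch$ lies in a fixed class $\cA(a,B)$, and $|\int GT_\alpha\,d\lambda|\le C\tau_n$ for $\alpha\in\{0,\dots,J\}^d$. If $\|G\|\ge B/n$, then
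\[
\frac{\|G\|^2}{C(\log n)^{2d}}\le\int G^2d\lambda\le C\|G\|\{(J+1)^d\tau_n+n^{-1}\}.
\]
The first inequality is Lemma \ref{lem.an}(iii) with $L=\log n$. For the second, expand one factor $G$ and use Lemma \ref{lem.an}(i). In either case, $\|G\|\le n^{-1/2}(\log n)^{4d+3}$ for large $n$. Now apply \eqref{stab} and \eqref{bias} with $L=\lceil\log n\rceil$. Powers of $\log n$ and constants depending on $P_c$ are absorbed by the exponential factor. We conclude that, on $\mathcal E_n$ and for large $n$,
\begin{equation}\label{accept}
\Gamma_n(\pi')<\tau_n\quad\text{implies}\quad\|h\|_*\le u_n\ \text{ and }\ |\theta_n(\pi')-\theta|+\tau_n\le u_n.
\end{equation}
The threshold for $n$ does not depend on $\pi$ or $\pi'$. Since $t_n\le\tau_n$ for large $n$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Write $x=(u,v)$ with $u\in I^{m-1}$ and $v\in I^q$, and $\alpha=(\beta,\gamma)$ accordingly. The symbols $du$ and $dv$ denote uniform probability measures. If $m=1$, the variable $u$ is absent and the grid below is a single point. For an integer $N$, let $M=\binom{N+q}{q}$ be the number of $\gamma$ with $|\gamma|\le N$. We first show that almost surely, for all large $N$, there is a function $h^*(u,y)$ with
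\begin{equation}\label{hstar}
\iint yh^*f_c\,d\lambda\,d\nu=1,\qquad\|\cK_ch^*\|\le\rho^{-N/2},\qquad h^*\in\cA(a,e^{CM\log M}),
\end{equation}
where $a$ depends only on $\rho$.

\emph{Step 1: a square linear system.} For $0\le l\le M$, let $\psi_l$ be the polynomial of degree at most $M+2$ with $\int\psi_lT_k\,d\nu=1(k=l)$ for $0\le k\le M+2$. Then $\int\psi_l^2d\nu$ equals the $l$th Chebyshev coefficient of $\psi_l$, so it is at most $2\|\psi_l\|$. Expansion in Legendre polynomials gives $\|\psi_l\|^2\le(M+3)^2\int\psi_l^2d\nu$. Hence $\|\psi_l\|\le2(M+3)^2$. Define
\begin{align*}
W_{\gamma l}(u)&=\sum_{\beta,k}c_{(\beta,\gamma)k}\,\rho^{l-k-|\beta|}\,T_\beta(u)\int\psi_lT_k\,d\nu,\\
b_l(u)&=\rho^l\iint y\psi_l(y)f_c(u,v,y)\,dv\,\nu(dy).
\end{align*}
In both expressions the terms with $k<l-1$ vanish, so all these functions lie in $\cA(a,CM^2)$. For $h=\sum_l\eta_l(u)\rho^l\psi_l(y)$,
\begin{equation}\label{lin}
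\cK_ch=\sum_\gamma\rho^{-|\gamma|}T_\gamma(v)\sum_lW_{\gamma l}(u)\eta_l(u),\qquad
\iint yhf_c\,d\lambda\,d\nu=\int\sum_lb_l\eta_l\,du.
\end{equation}
Let $W(u)$ be the square matrix of size $M+1$ whose first $M$ rows are $(W_{\gamma l}(u))_l$, $|\gamma|\le N$, and whose last row is $(b_l(u))_l$. Let $W_0(u)$ be its upper left $M\times M$ block.

\emph{Step 2: the system is well conditioned on a grid.} Fix $u$. For $l\le M$, the coefficient $c_{(0,\gamma)l}$ enters the first $M$ rows only in position $(\gamma,l)$, where it has multiplier one. So $W_0(u)$ is almost surely invertible. By Cramer's rule, given all other coefficients, the $(l,\gamma)$ entry of its inverse is either zero or of the form $1/(c_{(0,\gamma)l}+\text{constant})$. Its modulus thus exceeds $t$ with probability at most $1/(\sigma t)$.

The coefficient $c_{0,M+1}$ enters $W(u)$ only in the corner $b_M(u)$, with multiplier $1/(2\rho)$. So the Schur complement of $W_0(u)$ has modulus less than $1/t$ with probability at most $2\rho/(\sigma t)$.

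Take $t=M^{3m+3}$, and sum over the entries and over the grid $(M^{-3}\mathbb Z)^{m-1}\cap I^{m-1}$. The total probability is $O(M^{-4})$, which is summable in $N$. By the Borel--Cantelli lemma and the block inversion formula, almost surely and for all large $N$, the entries of $W(u)^{-1}$ are at most $M^C$ in modulus at every grid point.

\emph{Step 3: construction of $h^*$.} Let $\Delta(u)=\det W(u)$, and let $\eta(u)$ be the last column of the adjugate of $W(u)$. Then, for every $u$,
\begin{equation}\label{adj}
\sum_lW_{\gamma l}\eta_l=0\quad(|\gamma|\le N),\qquad\sum_lb_l\eta_l=\Delta.
\end{equation}
The functions $\Delta$ and $\eta_l$ lie in $\cA(a,e^{CM\log M})$. At grid points, Step 2 gives $|\Delta|\ge e^{-CM\log M}$ and $|\eta_l|\le M^C|\Delta|$. By \eqref{adj}, we also have $\max_l\|\eta_l\|\ge e^{-CM\log M}$. Apply Lemma \ref{lem.an}(iii), with $L=CM\log M$, to $\Delta$ and to the $\eta_l$ of largest norm. The resulting subcubes have side at least $M^{-3}$, so they contain grid points. Hence
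\[
\max_l\|\eta_l\|\le M^C\|\Delta\|,\qquad\int\Delta^2du\ge M^{-C}\|\Delta\|^2.
\]
Define
\[
h^*(u,y)=\frac{\Delta(u)}{\int\Delta^2du}\sum_{l=0}^M\eta_l(u)\rho^l\psi_l(y).
\]
The first property in \eqref{hstar} follows from \eqref{lin} and \eqref{adj}. Only the terms with $|\gamma|>N$ remain in $\cK_ch^*$, so $\|\cK_ch^*\|\le M^C\rho^{-N}\le\rho^{-N/2}$. The last property holds because $|\psi_l|\le C^M\|\psi_l\|$ on a fixed complex neighborhood of $I$.

\emph{Step 4: two indistinguishable populations.} Take $N=\lfloor\kappa_0(\log n/\log\log n)^{1/q}\rfloor$ and $h_n=n^{-1/2}\rho^{N/4}h^*$. For small $\kappa_0$ and large $n$, \eqref{hstar} gives
\[
h_n\in\cA(a,n^{-1/4}),\qquad\|\cK_ch_n\|=o(n^{-1/2}),\qquad E(Yh_n)\ge\kappa n^{-1/2}\rho^{N/4}.
\]
In particular $E(h_n)=o(n^{-1/2})$. Put
\[
\pi_n=\frac{\pi}{1+h_n},\qquad dP_n=\frac{1+h_n}{1+E(h_n)}\,dP_c.
\]
Both $\pi$ and $\pi_n$ are functions of the $m$ variables $(u,y)$, and they belong to $\cN_m(A)$ for $A\ge A_0(\pi,\rho)$ and large $n$. The likelihood ratio of one observation under $(P_n,\pi_n)$ relative to $(P_c,\pi)$ is
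\[
\frac{1+(1-r)\,\cK_ch_n(x)/\cK_c(1-\pi)(x)}{1+E(h_n)}=1+o(n^{-1/2}),
\]
uniformly in the observation. The chi-squared divergence is therefore $o(1/n)$, and the total variation distance between the two distributions of the sample tends to zero. The two means differ by
\[
\frac{E(Yh_n)-\theta E(h_n)}{1+E(h_n)}\ge\kappa n^{-1/2}\rho^{N/4}.
\]
Under $(P_c,\pi)$, an honest interval contains both means with probability at least $1-2\delta-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.opt}]
Since $\cN_m(A)\subset\cR_m(A)$ and our interval lies in $I$, Theorem \ref{thm.ci} gives
\[
\ell_n\{P_c,\cN_m(A)\}\le\ell_n\{P_c,\cR_m(A)\}\le2u_n+2n^{-2}.
\]
Theorem \ref{thm.lower} with $\pi=1/2$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.adapt}]
Take $c$ for which Proposition \ref{prop.stab} holds for all $m<d$ and all $A$. Let $\pi\in\cR_m(A)=\cR^{(j^*)}$. With probability one, $\mathcal E_n$ holds for all large $n$. For $j\le j^*$, put
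\[
\zeta_j=\inf\{\|\pi/\pi'-1\|_*:\pi'\in\cR^{(j)}\}.
\]

Suppose that $\zeta_j>0$. Both $\pi$ and $\cR^{(j)}$ lie in one class $\cR_{d-1}(A')$. By \eqref{accept} for that class, $C_n(\cR^{(j)},\tau_n)$ is empty for large $n$.

Suppose that $\zeta_j=0$. By \eqref{bias}, for each $n$ some $\pi'\in\cR^{(j)}$ has $\|\cK_ch\|+|E(Yh)|\le\epsilon_n$. By \eqref{dev}, both $\Gamma_n(\pi')$ and $|\theta_n(\pi')-\theta|$ are at most $C\epsilon_n<\tau_n$ for large $n$. So $\theta\in C_n(\cR^{(j)},\tau_n)$.

Thus, for large $n$, each of the first $j^*$ intervals is either empty or contains $\theta$, and the last contains $\theta$ because $\zeta_{j^*}=0$. It follows that $\theta\in H_{j^*}\subset C_n(\cR^{(j^*)},\tau_n)$. The interval $H_n$ is a nonempty subset of $H_{j^*}$. Applying \eqref{accept} to $\cR_m(A)$ gives $|\hat\theta_n-\theta|\le u_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.eff}]
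The difference $|\check\theta_n-\hat\theta_n|$ never exceeds the threshold in the definition of $\check\theta_n$. Since $1/d\le1/q$, the first claim follows from Theorem \ref{thm.adapt}. If $\pi\in\cR_1$, then $q=d$, and both $u_n$ and $n^{-1/2}$ are of smaller order than the threshold. This gives the second claim.
\end{proof}

\end{document}
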